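# Learning Rewards and Utilities from Demonstrations in a Single Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning (IRL) is ill-posed. Even with entropy regularization and unlimited data, the behavior of a risk-neutral agent in one environment determines $(i)$ its reward only up to shaping, and $(ii)$ nothing about its discount factor. An unknown *utility* function adds infinitely many parameters, so one would expect it to make matters worse. We prove that it removes both ambiguities. In every communicating Markov Decision Process, the policy of a sufficiently patient entropy-regularized agent determines its discount factor, the return of every trajectory, and its utility, up to a choice of units, *if and only if the utility is not affine*. The result needs no parametric form, no genericity, and no control over the environment. Returns and discount factor are identified even from a *deterministic optimal* policy, when loss aversion affects the agent's choices. Finally, we give a polynomial-time algorithm that learns the reward and the marginal utility of a risk-averse agent from passive demonstrations.

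## 1. Introduction

We infer the preferences of an agent mainly to predict or assist it in situations that we have not observed. A model that only fits the observed behavior is not enough for this purpose, because two such models may disagree once the environment changes. Identifiability has therefore been a central question in Inverse Reinforcement Learning (IRL) since Ng & Russell (2000).

For risk-neutral agents with an infinite horizon, the answer is negative. The entropy-regularized policy in one environment is compatible with every discount factor and with a whole space of shaped rewards (Rust, 1994; Magnac & Thesmar, 2002; Cao et al., 2021). The known remedies restrict the reward or observe the agent in further environments.

Lazzati & Metelli (2025) model the agent as maximizing the expected *utility* $U$ of its return under a reward $r$. The reward describes the task, and the utility describes the attitude to risk. They study how to learn $U$ when $r$ is given, and find that an optimal agent's utility is only partially identifiable. They single out the problem of learning *both* $r$ and $U$ as the most interesting one, and leave it open.

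We show that this joint problem is better posed than standard IRL. An agent with a nonlinear utility acts differently depending on how much it has earned. Its policy therefore reveals which histories it regards as equally good, and this information pins down the reward.

**Contributions.**

- We formulate the discounted, entropy-regularized version of the model, and show that long-run behavior reveals the marginal utility of the realized return (Section 3).
- We prove that, for patient agents, returns, utility and discount factor are jointly identifiable from a *single* environment exactly when the utility is not affine (Section 4, Theorem 4.2).
- We extend the identification of returns to exactly optimal loss-averse agents, and give an approximate version for episodic problems (Section 4).
- We present **THERMO**, which learns reward and marginal utility in polynomial time without knowing the dynamics (Section 5).

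Appendices A–C contain the proofs.

## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the supremum norm, $\mathrm{Ent}$ for Shannon entropy, and $\mathrm{id}$ for the identity function. Symbols with a tilde refer to a second agent.

**Markov Decision Processes (MDPs).** An environment $(\mathcal S,\mathcal A,s_0,p)$ has $S$ states, $A$ actions, an initial state and a stationary transition model. A *path* is a sequence of states and actions whose transitions all have positive probability. A finite path $w$ has $|w|$ transitions and ends in a state $s(w)$. Concatenation is written by juxtaposition.

A *history* is a finite path from $s_0$, and a policy maps histories to distributions over actions. A *trajectory* $\omega$ is an infinite path, and $\omega_t$ is its prefix with $t$ transitions. The trajectories from $s$ form the set $\Omega_s$, and $\Omega:=\Omega_{s_0}$. We always assume that the environment is *communicating*: for some $D\ge1$, every state can be reached from every state by a path of length at most $D$.

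**Returns.** Given a reward $r:\mathcal S\times\mathcal A\to[0,1]$ and a discount factor $\gamma\in(0,1)$, set $H:=1/(1-\gamma)$ and
$$G(\omega):=\sum_{t\ge0}\gamma^tr(s_t,a_t),\qquad \phi_w(x):=\sum_{t<|w|}\gamma^tr(s_t,a_t)+\gamma^{|w|}x .$$
Then $G(w\omega)=\phi_w(G(\omega))$ and $\phi_{wv}=\phi_w\circ\phi_v$. The attainable returns form the compact set $I:=G(\Omega)\subseteq[0,H]$.

**Shaping.** Let $\mathcal T_\gamma$ be the vector space of functions
$$(s,a)\mapsto\Phi(s)-\gamma\sum_{s'}p(s'|s,a)\Phi(s'),\qquad\Phi\in\mathbb R^{\mathcal S}$$
(Ng et al., 1999). A reward lies in $\mathcal T_\gamma$ exactly when all policies have the same expected return from each state. We call such rewards *trivial*.

A function $\psi:\mathcal S\times\mathcal A\to\mathbb R$ has *constant* return on $\Omega$ exactly when, for some $\Phi$,
$$\psi(s,a)=\Phi(s)-\gamma\Phi(s')\quad\text{whenever }p(s'|s,a)>0. \tag{1}$$
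Indeed, its return is then constant on each $\Omega_s$, and we take $\Phi(s)$ to be that constant. The converse follows by telescoping. Every such $\psi$ lies in $\mathcal T_\gamma$, so nontrivial rewards have nonconstant returns.

**Equivalence.** We call $(r,\gamma)$ and $(\tilde r,\tilde\gamma)$ *equivalent* if $\tilde\gamma=\gamma$ and $\tilde G=cG+b$ on $\Omega$, for some $c\ne0$ and $b\in\mathbb R$. If $p$ has full support, then $\Phi$ in (1) must be constant, and equivalence gives $\tilde r=cr+(1-\gamma)b$.

## 3. The Model of Behavior

An *agent* is a triple $\theta=(r,U,\gamma)$, where $r$ is nontrivial and $U:[0,H]\to\mathbb R$ is strictly increasing and absolutely continuous. This allows concave, convex, S-shaped and kinked utilities. The agent maximizes
$$\mathbb E^\pi\Big[U(G)+\tau\sum_{t\ge0}\gamma^t\,\mathrm{Ent}\big(\pi(\cdot|\omega_t)\big)\Big]. \tag{2}$$

With $\tau=0$, this is the discounted form (Bäuerle & Rieder, 2014) of the model of Lazzati & Metelli (2025). With $\tau=1$ and linear $U$, it is the maximum causal entropy model (Ziebart, 2010), the standard setting for identifiability in IRL. We take $\tau=1$ unless stated otherwise. The scale of $U$ is not normalized, so the agent's degree of rationality is also unknown.

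**Example 3.1.** Adding an element of $\mathcal T_\gamma$ to the reward changes the return by
$$\Phi(s_0)+\sum_{t\ge0}\gamma^{t+1}\big(\Phi(s_{t+1})-\mathbb E[\Phi(s_{t+1})\mid s_t,a_t]\big).$$
This is a constant plus a sequence of fair bets on the transitions. Shaping is invisible in standard IRL because a risk-neutral agent ignores fair bets. Other agents do not ignore them. The question is whether a change of $U$ can compensate for a change of $r$.

For a continuous $u:[0,H]\to\mathbb R$, let $V_\tau(s;u)$ be the supremum of (2) from state $s$ with $u$ in place of $U$. Set
$$Q_\tau(s,a;u):=\gamma\sum_{s'}p(s'|s,a)\,V_\tau\big(s';\gamma^{-1}u(r(s,a)+\gamma\,\cdot)\big).$$
After history $w$, the agent faces the same problem with the *local utility* $u_w:=\gamma^{-|w|}\,U\circ\phi_w$.

**Lemma 3.2.** *For $\tau=1$, objective (2) has a unique maximizer, given by $\pi^\theta(a|w)\propto\exp Q_1(s(w),a;u_w)$. Moreover, for $\tau\in\{0,1\}$ and any constant $c$,*
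$$\|Q_\tau(\cdot\,;u)-Q_\tau(\cdot\,;\bar u)-c\|\le\|u-\bar u-c\| .$$
*Hence the logarithms of the softmax policies of $u$ and $\bar u$ differ by at most $2\|u-\bar u-c\|$.*

For $\beta\in\mathbb R$, let $\sigma_\beta(a|s)\propto\exp Q_1(s,a;\beta\,\mathrm{id})$. This is the usual stationary policy of a risk-neutral agent at inverse temperature $\beta$.

**Lemma 3.3.**

1. *We have $\log\sigma_\beta-\beta r\in\mathcal T_\gamma$. In particular, $\beta\mapsto\sigma_\beta$ is injective.*
2. *Let $U$ be differentiable at $G(\omega)$ with derivative $\beta$. Let $w_t=\omega_tv_t$, where the paths $v_t$ have bounded length. Then $\inf_c\|u_{w_t}-\beta\,\mathrm{id}-c\|\to0$, and so $\pi^\theta(\cdot|w_t)-\sigma_\beta(\cdot|s(w_t))\to0$.*

Thus the agent eventually looks risk-neutral, at an inverse temperature equal to the marginal utility of the return it has obtained.

## 4. Reward and Utility Learning

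In this section the environment and the agent's policy are known, while $r$, $U$ and $\gamma$ are all unknown.

**Joint identifiability.** A change of units in the return can always be absorbed by the utility. Our main result says that no other ambiguity remains, unless the agent is risk-neutral.

**Definition 4.1.** Let $n:=3D+2$. An agent is *patient* if $\gamma^{n^2}\ge9/10$.

Patience requires an effective horizon of order $D^2$. It does not depend on the reward, the utility, or the size of the transition probabilities.

**Theorem 4.2.** *Let $\theta$ be a patient agent. Then $I$ is an interval, and the following hold.*

1. *Suppose that $U$ is not affine on $I$. A patient agent $\tilde\theta$ satisfies $\pi^{\tilde\theta}=\pi^\theta$ if and only if, for some $c>0$ and $b,b'\in\mathbb R$,*
$$\tilde\gamma=\gamma,\qquad\tilde G=cG+b\ \text{ on }\Omega,\qquad\tilde U(cx+b)=U(x)+b'\ \text{ on }I. \tag{3}$$
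2. *Suppose that $U$ is affine on $I$. For every $\tilde\gamma\in(0,1)$, some agent with discount factor $\tilde\gamma$ has the same policy. If $p$ is not deterministic, so does some non-equivalent agent with discount factor $\gamma$.*

The proof rests on a geometric fact: two non-equivalent returns can be set independently of each other.

**Lemma 4.3.** *Let $(r,\gamma)$ and $(\tilde r,\tilde\gamma)$ be nontrivial, patient and not equivalent. For every $x_0$ in the interior of $I$, there are nonempty open intervals $X\ni x_0$ and $Y$ such that*
$$X\times Y\subseteq\{(G(\omega),\tilde G(\omega)):\omega\in\Omega\}.$$

By Lemma 3.3, the long-run policy shared by two agents is a function of $G$ and also a function of $\tilde G$. If $G$ can move while $\tilde G$ stays fixed, that function is constant, and $U$ is affine.

**Applications.** Under (3), the two agents have the same objective, up to a constant, for *every* transition model whose support is contained in that of $p$. One environment with full support therefore suffices to predict the agent, imitate it, and assess policies on its behalf under arbitrary new dynamics. In sparser environments, the remaining ambiguity (1) in the reward changes no comparison between possible trajectories. For deterministic $p$, it coincides with ordinary shaping.

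The identification of $G$ and $\gamma$ also tolerates mistaken beliefs. Let each agent plan with its own transition model, which has the support of $p$ and makes its reward nontrivial. Step 1 of the proof applies unchanged, so the two returns are still equivalent.

**The role of patience.** If $\gamma$ is known, the proof needs only $\gamma^n>2/3$. Some such condition is necessary. Suppose that $p$ has full support, that $r$ takes at least three values, and that these values are more than $\gamma H$ apart. Returns are then ordered lexicographically by their reward sequences. Slightly moving a middle value changes the returns by an increasing bi-Lipschitz map, which $U$ can absorb.

For smooth utilities with curvature, however, patience can be dropped.

**Proposition 4.4.** *Let $U$ and $\tilde U$ be $C^2$ with nowhere vanishing second derivatives, and let $\gamma,\tilde\gamma\in(0,1)$ be arbitrary. If $\pi^\theta=\pi^{\tilde\theta}$, then $(r,\gamma)$ and $(\tilde r,\tilde\gamma)$ are equivalent with $c>0$, and $U'(x)=c\,\tilde U'(cx+b)$ on $I$.*

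**Optimal agents.** We now show that returns can be identified without any noise in the agent's choices. Let $\tau=0$. Call a policy *optimal for $\theta$* if, after every history $w$, it plays only maximizers of $Q_0(s(w),\cdot\,;u_w)$. Call a reward *strict* if the risk-neutral problem has a unique optimal action $\pi_0(s)$ in every state. Almost every reward is strict.

Suppose that $U$ has finite one-sided derivatives $\beta_-,\beta_+$ at an interior point $\bar x$ of $I$, and let $\kappa(x):=\beta_-\min(x,0)+\beta_+\max(x,0)$. We call $\bar x$ an *active kink* if, for some state $\bar s$ and some $\bar z\in\mathbb R$,
$$\pi_0(\bar s)\notin\arg\max_aQ_0\big(\bar s,a;\kappa(\cdot-\bar z)\big).$$
In words, loss aversion changes the best action for at least one state and reference level.

**Theorem 4.5.** *Let $\theta,\tilde\theta$ be patient agents with strict rewards. Suppose that $U'>0$ almost everywhere and that $U$ has an active kink. If one policy is optimal for both agents, then $(r,\gamma)$ and $(\tilde r,\tilde\gamma)$ are equivalent with $c>0$.*

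Suppose, for example, that in some state the risk-neutral action does not maximize the guaranteed return. Then every kink with $\beta_-/\beta_+$ large enough is active (Appendix B.4). Theorem 4.5 makes no claim about $U$. It reduces the joint problem to that of learning the utility under known returns.

**Episodic problems.** With a finite horizon, a policy consists of finitely many numbers, so an arbitrary utility cannot be identified exactly. The same mechanism gives an approximate result. In the next statement only, $H$ is the number of stages and (2) is undiscounted.

**Proposition 4.6.** *Let $p$ have full support. Let $r,\tilde r$ be stationary rewards with minimum $0$ and maximum $1$, and let $r(s,a)-r(s,a')\ge1/M$ for some $s,a,a'$. Let $U(y)=Hf(y/H)$ and $\tilde U(y)=H\tilde f(y/H)$, where $f,\tilde f$ are strictly increasing and $C^2$ on $[0,1]$, their first two derivatives are bounded by $M$, and $|f''|\ge1/M$. If the two entropy-regularized policies coincide, then*
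$$\|r-\tilde r\|+\|f'-\tilde f'\|\le C_M/H,$$
*where $C_M$ depends only on $M$.*

## 5. Learning from Finite Data

### 5.1 Problem Setting

We observe the first $T$ transitions of $N$ independent trajectories of $\pi^\theta$. We know $\gamma\ge1/2$, but not $p$, $r$ or $U$, and we cannot interact with the environment. We fix the units by $\min r=0$ and $\max r=1$.

**Assumption 5.1.** For a known $M\ge H$:

1. $U$ is $C^3$, with $U'\le M$, $\;1/M\le-U''\le M$ and $|U'''|\le M$.
2. All probabilities $p(s'|s,a)$ and $\pi^\theta(a|w)$ are at least $1/M$.
3. The distance $\rho:=\min_{\psi\in\mathcal T_\gamma}\|r-\psi\|$ is at least $1/M$.

These conditions quantify risk aversion, coverage and nontriviality. Note that they imply $S,A\le M$.

### 5.2 Challenges and Solution

The likelihood is nonconvex in $(r,U)$, and the policy has exponentially many inputs. We use Lemma 3.3 to avoid both difficulties. The *tail* of a demonstration shows its inverse temperature, which is a nearly noiseless label proportional to $U'(G)$. The *head* determines $G$, which is linear in $r$. Among demonstrations with similar labels, $U'$ is almost linear, so ordinary least squares recovers $r$.

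### 5.3 THERMO (Regression on Long-Run Temperatures)

**Algorithm 1: THERMO.** *Input:* the demonstrations and a bin width $\eta$.

1. Set $T_0:=\lceil H\log(H/\eta^2)\rceil$. For each demonstration $i$, compute the counts $\mu_i(s,a):=\sum_{t<T_0}\gamma^t\,\mathbb 1\{(s_t,a_t)=(s,a)\}$.
2. From stages $T_0\le t<T$ of demonstration $i$, compute the empirical policy $\hat\sigma_i$ and transition model $\hat p_i$. Let $\hat{\mathcal T}_i$ be $\mathcal T_\gamma$ with $\hat p_i$ in place of $p$. By linear programming, compute the label $\hat z_i:=\min_{\psi\in\hat{\mathcal T}_i}\|\log\hat\sigma_i-\psi\|$.
3. Choose $z_0\in\eta\mathbb Z$ maximizing $|\{i:|\hat z_i-z_0|\le\eta\}|$. Let $W:=\{i:|\hat z_i-z_0|\le4\eta\}$.
4. Compute $\hat\psi\in\arg\min_\psi\sum_{i\in W}(\hat z_i-\langle\psi,\mu_i\rangle)^2$.
5. Set $\hat r:=(\max\hat\psi-\hat\psi)/(\max\hat\psi-\min\hat\psi)$ and $\hat\rho:=\min_{\psi\in\hat{\mathcal T}_1}\|\hat r-\psi\|$.
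6. Return $\hat r$ and $\hat U'(x):=\hat z_{i(x)}/\hat\rho$, where $i(x)$ minimizes $|\langle\hat r,\mu_i\rangle-x|$.

If some step is undefined, the output is arbitrary.

**Theorem 5.2.** *There is an absolute constant $C_0$ such that the following holds under Assumption 5.1. Let $\epsilon,\delta\in(0,1)$, $\eta:=\epsilon^2M^{-C_0}$, and $N=T=\lceil\eta^{-10}\log(2/\delta)\rceil$. Then THERMO runs in time polynomial in $M$, $1/\epsilon$ and $\log(2/\delta)$, and with probability at least $1-\delta$,*
$$\|\hat r-r\|\le\epsilon,\qquad\mathbb E^{\pi^\theta}\big|\hat U'(G)-U'(G)\big|\le\epsilon .$$

The first guarantee concerns the reward itself, with no shaping ambiguity. The second is averaged over the returns that the agent attains. We have not optimized the exponents.

## 6. Related Work

For risk-neutral agents, Cao et al. (2021) characterize the rewards compatible with an entropy-regularized policy. Part 2 of Theorem 4.2 is essentially their Theorem 1. Identification has been obtained from several environments (Amin & Singh, 2016; Cao et al., 2021; Villin et al., 2026), from restrictions on the reward (Fu et al., 2018; Abbring & Daljord, 2020), and from a finite deadline with stationary rewards (Kim et al., 2021; Cao et al., 2021). All these results take the utility of the return to be linear. Rawat & Rust (2026) survey the area.

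In risk-sensitive IRL, Majumdar et al. (2017) and Ratliff & Mazumdar (2017) fit risk parameters in Markovian models. Cheng et al. (2023) elicit risk aversion through designed questions, and Cao et al. (2024) study the identification of utilities and discounting in continuous time. Lu et al. (2024) estimate a parametric discrete choice model with recursive risk preferences, and leave its identification open. To our knowledge, no earlier result jointly identifies an unrestricted stationary reward, a nonparametric utility of the return, and the discount factor from one finite environment.

Several ideas used here have precedents. Chan et al. (2021) and Laidlaw & Russell (2021) observe that departures from the textbook agent can help reward inference. Asymptotic risk neutrality under discounting goes back to Jaquette (1976). Our argument is related to the identification of additive models with an unknown link (Horowitz, 2001), which assumes continuous covariates. In a finite MDP, Lemma 4.3 supplies the missing variation. Its proof adapts tools from the theory of expansions in non-integer bases, credited in Appendix B.

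## 7. Conclusion

For patient entropy-regularized agents, risk neutrality is the only obstacle to recovering returns, utility and discount factor from a single environment. For smooth risk-averse agents with good coverage, reward and marginal utility can be learned in polynomial time.

Our results assume stationary rewards and an agent that commits to its initial objective, and the algorithm needs demonstrations longer than the effective horizon. Open questions include the sharp patience threshold, the optimal sample complexity, and efficient learning of S-shaped utilities.

## A. Proofs for Section 3

**Proof of Lemma 3.2.** Conditioning on the first transition gives
$$V_1(s;u)=\max_{m}\Big\{\mathrm{Ent}(m)+\sum_am(a)Q_1(s,a;u)\Big\}=\log\sum_ae^{Q_1(s,a;u)},$$
where $m$ ranges over distributions on $\mathcal A$. Let $Z_t:=\gamma^tV_1(s_t;u_{\omega_t})$, and let $\pi^\theta$ be the stated softmax policy. For any policy $\pi$,
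$$\mathbb E^\pi[Z_{t+1}\mid\omega_t]+\gamma^t\mathrm{Ent}(\pi(\cdot|\omega_t))=Z_t-\gamma^t\,\mathrm{KL}\big(\pi(\cdot|\omega_t)\,\|\,\pi^\theta(\cdot|\omega_t)\big).$$
Since $U$ is uniformly continuous, $Z_t\to U(G)$ uniformly. Summing over $t$ shows that (2) equals $Z_0$ minus the expected discounted sum of these divergences. So $\pi^\theta$ is optimal. It gives positive probability to every history, so induction on $t$ shows that any maximizer coincides with it.

For the second claim, replacing $u$ by $\bar u+c$ changes the objective of each policy by at most $\|u-\bar u-c\|$. The bound passes to $V_\tau$, and then to $Q_\tau$, where the factors $\gamma$ and $\gamma^{-1}$ cancel. ∎

**Proof of Lemma 3.3.** (1) Write $V_\beta:=V_1(\cdot\,;\beta\,\mathrm{id})$. Then
$$\log\sigma_\beta(a|s)=\beta r(s,a)+\gamma\sum_{s'}p(s'|s,a)V_\beta(s')-V_\beta(s).$$
Injectivity follows because $r\notin\mathcal T_\gamma$.

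(2) For $x\in[0,H]$, both $\phi_{w_t}(x)$ and $G(\omega)$ lie in $\phi_{\omega_t}([0,H])$, an interval of length $\gamma^tH$. Hence, uniformly in $x$,
$$U(\phi_{w_t}(x))=U(G(\omega))+\beta\big(\phi_{w_t}(0)+\gamma^{|w_t|}x-G(\omega)\big)+o(\gamma^t).$$
Divide by $\gamma^{|w_t|}$ and use that $|w_t|-t$ is bounded. The convergence of the policy follows from Lemma 3.2. ∎

## B. Additional Results and Proofs for Section 4

### B.1 The Geometry of Returns

A *loop* at $s$ is a nonempty path from $s$ to $s$. It is *short* if its length is at most $n$. The *value* of a loop $\ell$ is $\nu(\ell):=G(\ell\ell\ell\cdots)$. This is the unique fixed point of $\phi_\ell$, and
$$\phi_\ell(x)=\lambda_\ell x+(1-\lambda_\ell)\nu(\ell),\qquad\lambda_\ell:=\gamma^{|\ell|}.$$
Let $J_s$ be the open interval between the smallest and the largest value of a short loop at $s$. Every short loop at $s$ satisfies $\phi_\ell(J_s)\subseteq J_s$.

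**Lemma B.1.** *Take any real-valued reward. If all loops at some state $s^*$ of length at most $2D+1$ have the same value, then the return is constant on $\Omega$.*

*Proof.* Let $z$ be the common value. For each $s$, choose shortest paths $w_s$ from $s^*$ to $s$ and $v_s$ from $s$ to $s^*$. Set $\Phi(s):=\phi_{v_s}(z)$. For a transition $e$ from $s$ to $s'$, both $\phi_{w_sev_{s'}}$ and $\phi_{w_sv_s}$ fix $z$. Since $\phi_{w_s}$ is injective, $\phi_e(\Phi(s'))=\Phi(s)$. This is (1). ∎

The next lemma is a version of a standard fact on overlapping iterated function systems (see Sidorov, 2007).

**Lemma B.2.** *Let $\nu_1,\dots,\nu_m$ affinely span $\mathbb R$ or $\mathbb R^2$, let $P$ be the interior of their convex hull, and let $\lambda_1,\dots,\lambda_m\in(2/3,1)$. Every $z\in P$ equals $\lambda_iz'+(1-\lambda_i)\nu_i$ for some $i$ and some $z'\in P$.*

*Proof.* The set $P$ consists of the convex combinations with all weights positive. By Carathéodory's theorem, $z$ also has a representation in which some weight, say the $i$-th, is at least $1/3$. Mix it with a small multiple of a positive representation. All weights are now positive, and the $i$-th exceeds $1-\lambda_i$. Subtract $(1-\lambda_i)\nu_i$ and divide by $\lambda_i$. ∎

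**Lemma B.3.** *For a patient agent, $I$ is an interval with interior $\bigcup_w\phi_w(J_{s(w)})$, where $w$ ranges over all histories.*

*Proof.* Each $J_s$ is nonempty by Lemma B.1. Iterating Lemma B.2 shows that each point of $J_s$ is the return of an infinite sequence of short loops at $s$. So the union is an open subset of $I$. It is dense in $I$, because $\phi_{\omega_t}(J_{s_t})$ lies within $\gamma^tH$ of $G(\omega)$. It remains to show that the union is connected.

Let $e$ be a transition from $s$ to $s'$, and let $v$ be a path from $s'$ to $s$ with $|v|\le D$. By Lemma B.1, some loop $\ell$ at $s$ with $|\ell|\le2D+1$ has $\nu(\ell)\ne\nu(ev)$. The short loops $ev$ and $ev\ell$ have different values, since a common fixed point would also be fixed by $\phi_\ell$.

These two values equal $\phi_e(\nu(ve))$ and $\phi_e(\nu(v\ell e))$, and $ve$ and $v\ell e$ are short loops at $s'$. Thus the closures of $J_s$ and $\phi_e(J_{s'})$ share two points, and the open intervals intersect. Consequently, the interval of each history meets the intervals of its one-step extensions. ∎

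A sequence $\ell_1\ell_2\cdots$ of short loops at $s$ is *inner* if $G(\ell_j\ell_{j+1}\cdots)\in J_s$ for every $j$.

**Lemma B.4.** *In the setting of Lemma 4.3, there are $X\ni x_0$, $Y$ and a history $w$ such that all but countably many points of $X\times Y$ equal $(G(w\omega),\tilde G(w\omega))$ for some inner sequence $\omega$ at $s(w)$.*

Lemma 4.3 follows, because the set of attainable pairs of returns is compact.

*Proof.* Fix $s$. Let $O$ be the set of $x\in J_s$ for which some nonempty open rectangle $X\times Y$, with $x\in X$, is attained by inner sequences at $s$ outside a countable set. Prefixing a short loop $\ell$ shows that $\phi_\ell(O)\subseteq O$. By Lemma B.3, it suffices to prove $O=J_s$.

*Case 1: $\gamma=\tilde\gamma$.* Consider the points $(\nu(\ell),\tilde\nu(\ell))$ over short loops at $s$. If they were collinear, Lemma B.1 would make a nonzero linear combination of $G$ and $\tilde G$ constant. Neither return is constant, so they would be equivalent. Hence the convex hull of these points has a nonempty interior $P$, which projects onto $J_s$.

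Iterating Lemma B.2 expresses every point of $P$ as the pair of returns of a sequence whose tails all have their pairs of returns in $P$. This sequence is inner, so $O=J_s$.

*Case 2: $\gamma\ne\tilde\gamma$.* We first prove the following claim.

> If short loops $\ell_-,\ell_+$ at $s$ satisfy $\nu(\ell_-)<\nu(\ell_+)$ and $\tilde\nu(\ell_-)\neq\tilde\nu(\ell_+)$, then $(\nu(\ell_-),\nu(\ell_+))\subseteq O$.

Repeat each loop to obtain *blocks* $B_-,B_+$ of the same length $m=|\ell_-||\ell_+|\le n^2$. The numbers $\lambda:=\gamma^m$ and $\tilde\lambda:=\tilde\gamma^m$ are distinct and at least $0.9$. For signs $d_0,d_1,\ldots\in\{\pm1\}$, write $d(z):=\sum_jd_jz^j$. Rescale each coordinate affinely so that the values of $\ell_\pm$ become $\pm1$. The returns of $B_{d_0}B_{d_1}\cdots$ are then
$$\big((1-\lambda)\,d(\lambda),\ (1-\tilde\lambda)\,d(\tilde\lambda)\big).$$

We choose the signs by the method of Güntürk (2008), Dajani et al. (2014) and Hare & Sidorov (2017). Set
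$$\alpha_8:=\Big(\lambda\tilde\lambda\sum_{i=0}^6\lambda^i\tilde\lambda^{6-i}\Big)^{-1},\qquad\alpha_1:=\lambda^{-1}+\alpha_8\lambda^7 .$$
Then $1-\alpha_1z+\alpha_8z^8$ vanishes at $\lambda$ and at $\tilde\lambda$. Also $\alpha_8\le1/(7\cdot0.9^8)<1/3$, so $\alpha_1+\alpha_8<10/9+2/3<1.8$.

Given reals $f_j$ with $|f_j|\le0.2$, put $q_j:=0$ for $j<0$ and define recursively
$$h_j:=f_j+\alpha_1q_{j-1}-\alpha_8q_{j-8},\qquad d_j:=\operatorname{sign}h_j,\qquad q_j:=h_j-d_j,$$
with $\operatorname{sign}0:=1$. By induction, $|h_j|\le2$ and $|q_j|\le1$. The generating functions satisfy
$$f(z)-d(z)=(1-\alpha_1z+\alpha_8z^8)\,q(z),$$
so $d$ and $f$ agree at $\lambda$ and at $\tilde\lambda$.

Fix $|\zeta|<0.2$. Take $f_j=\zeta$ for $j\ge2$, and let $(f_0,f_1)$ vary near $(\zeta,\zeta)$. The map $(f_0,f_1)\mapsto(f(\lambda),f(\tilde\lambda))$ is affine and invertible. We therefore attain an open rectangle around a point with first coordinate $\zeta$. Only countably many sign sequences are eventually constant. All the others are inner, because each of their tails contains both loops. Hence $\zeta\in O$.

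If $\zeta\in[0.2,1)$, then $\zeta=\phi_{B_+}(\zeta')$ with $1-\zeta'=(1-\zeta)/\lambda$. Repeat this step until the distance from $1$ first exceeds $0.8$. It is then at most $0.8/0.9$, so we have reached a point of $(0,0.2)\subseteq O$. Thus $\zeta\in O$. Negative $\zeta$ is symmetric, and the claim follows.

Now let $\ell_-,\ell_+$ have the endpoints of $J_s$ as values. If $\tilde\nu(\ell_-)\ne\tilde\nu(\ell_+)$, we are done. Otherwise, Lemma B.1 gives a short loop $\ell$ with a different value of $\tilde\nu$. Pairing $\ell$ with $\ell_-$ and with $\ell_+$ shows that $J_s\setminus\{\nu(\ell)\}\subseteq O$.

If $\nu(\ell)\in J_s$, Lemma B.2 gives $\nu(\ell)=\phi_{\ell_\pm}(x')$ for one of the two signs and some $x'\in J_s$. Here $x'\ne\nu(\ell)$, because $\phi_{\ell_\pm}$ fixes only an endpoint. So $\nu(\ell)\in O$ as well. ∎

### B.2 Proof of Theorem 4.2

The set $I$ is an interval by Lemma B.3.

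**Part 1.** Under (3), the two objectives differ by a constant, so the policies agree. Conversely, assume that they agree.

*Step 1: the returns are equivalent.* Suppose they are not. Fix $x_0$ in the interior of $I$, and take $X\times Y$ from Lemma 4.3. Choose $y\in Y$ at which $\tilde U$ is differentiable. Let $x\in X$ be any point at which $U$ is differentiable, and choose $\omega$ with returns $(x,y)$.

For any state $s$, extend $\omega_t$ by at most $D$ transitions to a history $w_t$ ending in $s$. Applying Lemma 3.3(2) to both agents gives
$$\sigma_{U'(x)}(\cdot|s)=\lim_{t\to\infty}\pi^\theta(\cdot|w_t)=\tilde\sigma_{\tilde U'(y)}(\cdot|s). \tag{4}$$
The right side does not depend on $x$. By Lemma 3.3(1), $U'$ is constant almost everywhere on $X$. By absolute continuity, $U$ is affine on $X$. Since $x_0$ was arbitrary and $I$ is an interval, $U$ is affine on $I$, a contradiction.

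*Step 2: the utilities agree.* We now have $\tilde\gamma=\gamma$ and $\tilde G=cG+b$ with $c\ne0$. By (1), $\tilde r-cr\in\mathcal T_\gamma$. For almost every $x\in I$, both $U'(x)$ and $\tilde U'(cx+b)$ exist, and (4) holds with $y=cx+b$. Taking logarithms and using Lemma 3.3(1) gives
$$\big(U'(x)-c\,\tilde U'(cx+b)\big)\,r\in\mathcal T_\gamma .$$
Since $r$ is nontrivial, the coefficient is zero. Integration yields the last identity in (3). Both utilities are strictly increasing, so $c>0$.

**Part 2.** Let $\beta>0$ be the slope of $U$ on $I$, so that $\pi^\theta=\sigma_\beta$. Take any $\tilde\gamma$ and any $\psi\in\mathcal T_{\tilde\gamma}$. Write
$$\log\sigma_\beta+\psi=\tilde\beta\tilde r+\text{const},$$
with $\tilde\beta>0$ and $\tilde r$ valued in $[0,1]$, and let $\tilde U:=\tilde\beta\,\mathrm{id}$. The objective of $\tilde\theta$ is a constant minus the expected discounted KL divergence from $\sigma_\beta$. Its policy is therefore $\sigma_\beta$. This differs from the uniform policy $\sigma_0$, so $\tilde r$ is nontrivial.

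Now let $\tilde\gamma=\gamma$, and suppose that some pair $(s,a)$ has two possible successors. Take $\Phi$ that separates them, and let $\psi_\Phi$ be the corresponding element of $\mathcal T_\gamma$. Its return is not constant, since the martingale in Example 3.1 has positive variance under the uniform policy.

Choose $\psi$ so that $\tilde\beta\tilde r=\beta r+\psi_\Phi+\text{const}$. If $\tilde r-cr$ had constant return, it would lie in $\mathcal T_\gamma$, which forces $c\tilde\beta=\beta$. Then $\psi_\Phi$ would have constant return, a contradiction. ∎

### B.3 Proof of Proposition 4.4

The vector $V_\beta$ is the fixed point of the soft Bellman operator. This operator is smooth in $(\beta,V)$, and its Jacobian in $V$ has norm $\gamma<1$. By the implicit function theorem, $F(x):=\log\sigma_{U'(x)}$ is $C^1$. By Lemma 3.3(1), $F'(x)-U''(x)r\in\mathcal T_\gamma$, so $F'$ never vanishes. The same holds for $\tilde F$.

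By (4), $F\circ G=\tilde F\circ\tilde G$ on $\Omega$. Fix a loop $\ell$ at $s_0$. For $\omega,\omega'\in\Omega$, put $\Delta:=G(\omega)-G(\omega')$ and $\tilde\Delta:=\tilde G(\omega)-\tilde G(\omega')$. Comparing $\ell^k\omega$ with $\ell^k\omega'$ gives, as $k\to\infty$,
$$\gamma^{k|\ell|}\,\Delta\,\big(F'(\nu(\ell))+o(1)\big)=\tilde\gamma^{k|\ell|}\,\tilde\Delta\,\big(\tilde F'(\tilde\nu(\ell))+o(1)\big).$$
A pair with $\Delta\ne0$ shows that $\tilde\Delta\ne0$ and $\gamma=\tilde\gamma$. Then $\Delta F'(\nu(\ell))=\tilde\Delta\tilde F'(\tilde\nu(\ell))$ for all pairs, so $\tilde\Delta=c\Delta$ for a single $c\ne0$.

Step 2 above gives $U'(x)=c\tilde U'(cx+b)$ for every $x\in I$. Finally, $U'$ is nonnegative and injective, so it is positive somewhere on $I$. Hence $c>0$. ∎

### B.4 Proof of Theorem 4.5

We use one external result, a special case of Theorems IV and V of Erdős & Komornik (1998). See also Akiyama & Komornik (2013).

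> **Universal expansions.** If $1<q\le10/9$, every $x\in(0,1/(q-1))$ equals $\sum_{i\ge1}c_iq^{-i}$ for some sequence $(c_i)$ of zeros and ones that contains every finite block of zeros and ones.

**Lemma B.5.** *Consider a patient agent. Let $s,\bar s$ be states, let $z\in J_s$, and let $Z$ be a bounded nonempty open interval. Some path $v$ from $s$ to $\bar s$ satisfies $z\in\phi_v(Z)$.*

*Proof.* Build blocks $B_\pm$ of common length $m\le n^2$ from the two extremal short loops at $s$. With $q=\gamma^{-m}$, the quoted result says that every point of $J_s$ is the return of a block sequence containing every finite block word.

Take any path $v'$ from $s$ to $\bar s$. Since $\nu(B_+B_-)\in J_s$, the open interval $Z':=\phi_{(B_+B_-)^kv'}(Z)$ lies in $J_s$ for large $k$. A long prefix $C$ of a block expansion of a point of $Z'$ satisfies $\phi_C([0,H])\subseteq Z'$. A universal expansion of $z$ begins with $C'C$ for some block word $C'$. Hence $z\in\phi_{C'}(Z')$, and $v:=C'(B_+B_-)^kv'$ works. ∎

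*Proof of Theorem 4.5.* Suppose that the returns are not equivalent. Apply Lemma B.4 at the kink $\bar x$, obtaining $X$, $Y$ and $w$, and let $s:=s(w)$. Since $\tilde U$ is strictly increasing and absolutely continuous, $\tilde U'>0$ on a subset of $Y$ of positive measure. Choose $y$ in this subset so that $X\times\{y\}$ avoids the countable exceptional set.

*Step 1: the risk-neutral policies agree.* Take $x\in X$ with $U'(x)>0$, and a trajectory with returns $(x,y)$. Extend its long prefixes by at most $D$ transitions to any given state $s'$. By Lemmas 3.2 and 3.3(2), the only optimal action there is $\pi_0(s')$ for $\theta$, and $\tilde\pi_0(s')$ for $\tilde\theta$. Hence $\pi_0=\tilde\pi_0$.

*Step 2: a trajectory whose return is the kink.* Take an inner sequence such that $w\ell_1\ell_2\cdots$ has returns $(\bar x,y)$. Let $z_j:=G(\ell_j\ell_{j+1}\cdots)\in J_s$. If $\nu_+$ is the upper endpoint of $J_s$, then
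$$\nu_+-z_j=(1-\lambda_{\ell_j})(\nu_+-\nu(\ell_j))+\lambda_{\ell_j}(\nu_+-z_{j+1}).$$
There are finitely many short loops. So for small $\varepsilon<|J_s|/3$, the inequality $\nu_+-z_j<\varepsilon$ forces $\nu(\ell_j)=\nu_+$. The positive distance $\nu_+-z_j$ then grows by a factor in $[1/\gamma,10/9]$ at each step, until it lies in $[\varepsilon,10\varepsilon/9]$.

The same holds at the lower endpoint. Thus infinitely many $z_j$ are at least $\varepsilon$ away from both endpoints, and a subsequence converges to some $z_*\in J_s$.

*Step 3: a history on which the agents disagree.* The kink is active. By Lemma 3.2, there are $\Delta>0$ and a bounded open interval $Z\ni\bar z$ such that $\pi_0(\bar s)$ is suboptimal by at least $\Delta$ under $\kappa(\cdot-z)$, for all $z\in Z$. Take $v$ from Lemma B.5 with $z_*\in\phi_v(Z)$, and let $w_j:=w\ell_1\cdots\ell_{j-1}v$.

For large $j$ in the subsequence, $\bar x=\phi_{w_j}(\zeta_j)$ with $\zeta_j:=\phi_v^{-1}(z_j)\in Z$. Therefore, uniformly in $x\in[0,H]$,
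$$u_{w_j}(x)=\gamma^{-|w_j|}\,U\big(\bar x+\gamma^{|w_j|}(x-\zeta_j)\big)=\gamma^{-|w_j|}U(\bar x)+\kappa(x-\zeta_j)+o(1).$$
So $\pi_0(\bar s)$ is eventually not optimal for $\theta$ after $w_j$. But $v$ is fixed and $\tilde U'(y)>0$, so Lemma 3.3(2) shows that it is eventually the only optimal action for $\tilde\theta$. This contradiction proves equivalence.

*Step 4: the sign.* Since $U'>0$ almost everywhere, some $x\in I$ has both $U'(x)>0$ and $\tilde U'(cx+b)>0$. As in Step 1, $\pi_0=\tilde\pi_0$. If $c<0$, this policy would both maximize and minimize the expected return from every state, making $r$ trivial. Hence $c>0$. ∎

**A sufficient condition for an active kink.** Let $L(s,a)$ be the largest return that can be guaranteed after playing $a$ in $s$. It solves
$$L(s,a)=r(s,a)+\gamma\min_{s':\,p(s'|s,a)>0}\ \max_{a'}L(s',a').$$
Suppose that $L(\bar s,\pi_0(\bar s))+2\varepsilon\le\bar z\le L(\bar s,a)$ for some $a$ and some $\varepsilon>0$. Action $a$ guarantees $\kappa(G-\bar z)\ge0$.

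Choose $k$ with $\gamma^kH\le\varepsilon$, and let $p_{\min}$ be the least positive transition probability. After $\pi_0(\bar s)$, under any continuation, the first $k$ transitions all attain the minimum above with probability at least $p_{\min}^k$. In that event $G\le\bar z-\varepsilon$. The expected utility is therefore at most $\beta_+H-\beta_-\varepsilon p_{\min}^k$, which is negative when $\beta_-/\beta_+$ is large.

### B.5 Proof of Proposition 4.6

Constants in $O(\cdot)$ depend only on $M$. We may assume that $H$ is large, since the left side of the claim is bounded. Let $\Delta:=r(s,a)-r(s,a')$, and define $\tilde\Delta$ likewise.

Consider the last stage, in state $s$, with accumulated rewards $y$ and $\tilde y$. The log-odds of $a$ against $a'$ equal $U(y+r(s,a))-U(y+r(s,a'))$, and similarly for the second agent. Hence $\tilde\Delta>0$ and
$$\Delta f'(y/H)=\tilde\Delta\tilde f'(\tilde y/H)+O(1/H). \tag{5}$$
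Since $\Delta|f''|\ge M^{-2}$, two histories whose values of $\tilde y$ differ by at most $1$ have values of $y$ that differ by $O(1)$.

Let $\xi_0,\xi_1$ be state-action pairs with $\tilde r(\xi_0)=0$ and $\tilde r(\xi_1)=1$, and let $\xi$ be any pair. Fix the first action, and fill the $H-2$ intermediate stages in two ways. The first repeats $\xi$. The second uses $\lfloor(H-2)\tilde r(\xi)\rfloor$ copies of $\xi_1$, and $\xi_0$ elsewhere. The two values of $\tilde y$ differ by at most $1$, so
$$r(\xi)=r(\xi_0)+\big(r(\xi_1)-r(\xi_0)\big)\,\tilde r(\xi)+O(1/H).$$

Both rewards have minimum $0$ and maximum $1$, so $|r(\xi_1)-r(\xi_0)|=1-O(1/H)$. The difference is positive because $\Delta\ge1/M$ and $\tilde\Delta>0$. Thus $\|r-\tilde r\|=O(1/H)$.

Now (5) gives $f'(y/H)=\tilde f'(y/H)+O(1/H)$ for all attainable $y$. These points $y/H$ are $O(1/H)$-dense in $[0,1]$, and both derivatives are $M$-Lipschitz. ∎

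## C. Proofs for Section 5

**Proof of Theorem 5.2.** Write $x\lesssim y$ if $x\le M^Cy$ for an absolute constant $C$ that does not depend on $C_0$. Note that $M\ge2$. We take $C_0$ large enough for all the inequalities below.

For a trajectory with counts $\mu$, let $y:=\langle r,\mu\rangle$. Define its *true label* as $z:=g(y)$, where $g:=\rho\,U'$. Since $1/M\le\rho\le1$, we have $M^{-2}\le-g'\le M$ and $|g''|\le M$. Also $|G-y|\le\gamma^{T_0}H\le\eta^2$.

*Step 1: stability of the policy.* The local utility has derivative $u_w'(x)=U'(\phi_w(x))$. By Lemma 3.2, two histories $w,w'$ with the same length and last state satisfy
$$|\log\pi^\theta(a|w)-\log\pi^\theta(a|w')|\le2MH\,|\phi_w(0)-\phi_{w'}(0)|. \tag{6}$$
For the same reason, for $t\ge T_0$,
$$|\log\pi^\theta(a|\omega_t)-\log\sigma_{U'(y)}(a|s_t)|\le2MH\eta^2. \tag{7}$$

*Step 2: the labels are accurate.* At each stage $t\ge1$, every state-action pair has conditional probability at least $M^{-2}$. Apply the Azuma–Hoeffding inequality to the visit, action and transition counts of each tail, centered by their conditional means. By a union bound and (7), with probability at least $1-\delta/3$, all $i$ satisfy
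$$\|\hat p_i-p\|\lesssim\eta^2,\qquad\|\log\hat\sigma_i-\log\sigma_{U'(y_i)}\|\lesssim\eta^2 .$$
Here we used that the action probabilities involved are at least $1/(2M)$.

For any transition model, the element of $\mathcal T_\gamma$ generated by $\Phi$ has norm at least $\|\Phi\|/H$. So a best approximation to a vector $\psi$ has $\|\Phi\|\le2H\|\psi\|$. Replacing $p$ by $\hat p_i$ therefore changes the distance from $\psi$ to $\mathcal T_\gamma$ by $\lesssim\eta^2\|\psi\|$.

By Lemma 3.3(1), the distance from $\log\sigma_\beta$ to $\mathcal T_\gamma$ is $\beta\rho$ for $\beta\ge0$. Hence
$$|\hat z_i-z_i|\lesssim\eta^2,\quad\text{and in particular}\quad|\hat z_i-z_i|\le\eta/2. \tag{8}$$

*Step 3: each bin contains enough variation.* For $\zeta\in\mathbb R$, define the events $E_\zeta:=\{|z-\zeta|\le2\eta\}$ and $E'_\zeta:=\{|z-\zeta|\le3\eta\}$. We claim that, for all $\psi\in\mathbb R^{\mathcal S\times\mathcal A}$,
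$$\mathbb E\big[\mathbb 1_{E'_\zeta}\langle\psi,\mu\rangle^2\big]\gtrsim\eta^2\,\mathbb P(E_\zeta)\,\|\psi\|^2. \tag{9}$$
If $\max\psi-\min\psi<\|\psi\|/2$, then $|\langle\psi,\mu\rangle|\ge\|\psi\|/2$ always, and (9) is immediate. Assume otherwise.

Since $\gamma\ge1/2$, some $t$ satisfies $\eta/(2M)<\gamma^t\le\eta/M$, and then $1\le t<T_0$. Let $h$ be the sequence of the first $T_0$ state-action pairs, and let $h^\xi$ be $h$ with the pair at stage $t$ replaced by $\xi$. The replacement changes $z$ by at most $\eta$, so it maps $E_\zeta$ into $E'_\zeta$.

In the probability of $h$, the replacement directly affects two transition factors and one action factor, each by a ratio of at most $M$. By (6), it changes every later action factor by a ratio of at most $e^{2H\eta}$. Since $2H\eta T_0\le1$, we get $\mathbb P(h^\xi)\ge\mathbb P(h)/(eM^3)$.

Let $\xi$ and $\xi'$ maximize and minimize $\psi$. Then
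$$\langle\psi,\mu(h^\xi)\rangle^2+\langle\psi,\mu(h^{\xi'})\rangle^2\ge\tfrac12\gamma^{2t}(\max\psi-\min\psi)^2\gtrsim\eta^2\|\psi\|^2 .$$
Multiply by $\mathbb P(h)$ and sum over $h\in E_\zeta$. Each replacement map is at most $SA$-to-one, which gives (9).

*Step 4: the empirical design.* Apply Hoeffding's inequality and a union bound over $\zeta\in\eta\mathbb Z\cap[-1,2M]$. With probability at least $1-\delta/3$, the empirical means of $\mathbb 1_{E_\zeta}$ and of all entries of $\mathbb 1_{E'_\zeta}\mu\mu^\top$ are within $\eta^4$ of their expectations.

All estimated labels lie in $[0,M+\eta/2]$. So $z_0$ is one of these grid points, and its bin contains a fraction $\gtrsim\eta$ of the demonstrations. By (8), these demonstrations lie in $E_{z_0}$, so $\mathbb P(E_{z_0})\gtrsim\eta$. Also by (8), every demonstration in $E'_{z_0}$ belongs to $W$. The sampling error in (9) is at most $(SA)^2\eta^4\|\psi\|^2$, and we obtain
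$$\frac1N\sum_{i\in W}\langle\psi,\mu_i\rangle^2\gtrsim\eta^3\|\psi\|^2\quad\text{for all }\psi. \tag{10}$$

*Step 5: the reward.* The true labels in $W$ differ by at most $9\eta$. So the corresponding $y_i$ are all within $\lesssim\eta$ of any one of them, say $\bar y$. Every $\mu_i$ has the same total mass $H_0:=\sum_{t<T_0}\gamma^t$. Define
$$\psi^*:=g'(\bar y)\,r+\frac{g(\bar y)-g'(\bar y)\bar y}{H_0}\,\mathbf 1 .$$
Taylor's theorem and (8) give $|\hat z_i-\langle\psi^*,\mu_i\rangle|\lesssim\eta^2$ for $i\in W$. Least squares is an orthogonal projection, so
$$\sum_{i\in W}\langle\hat\psi-\psi^*,\mu_i\rangle^2\lesssim N\eta^4 .$$
By (10), $\|\hat\psi-\psi^*\|\lesssim\sqrt\eta$. Since $g'(\bar y)\le-M^{-2}$, the normalization gives $\|\hat r-r\|\lesssim\sqrt\eta$. As in Step 2, $|\hat\rho-\rho|\lesssim\sqrt\eta$.

*Step 6: the utility.* These bounds and the Lipschitz continuity of $U'$ give
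$$|\hat U'(x)-U'(x)|\lesssim\sqrt\eta+\min_i|x-y_i| .$$
Split $[0,H]$ into $\lceil H/\eta\rceil$ cells of width at most $\eta$. With probability at least $1-\delta/3$, every cell that contains $y$ with probability at least $\eta^2$ contains some $y_i$. The other cells have total probability $\lesssim\eta$. Since $|G-y|\le\eta^2$, we get $\mathbb E^{\pi^\theta}\min_i|G-y_i|\lesssim\eta$.

Both errors are thus $\lesssim\sqrt\eta=\epsilon M^{-C_0/2}$, and so at most $\epsilon$ for large $C_0$. The algorithm solves $N+1$ linear programs and one least-squares problem, all of polynomial size. ∎
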